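\PassOptionsToPackage{vlined,linesnumbered}{algorithm2e}
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{microtype}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{informaltheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\AG}{A_{\mathrm{G}}}
\newcommand{\AL}{A_{\mathrm{L}}}
\newcommand{\AT}{A_{\mathrm{T}}}
\newcommand{\AU}{A_{\mathrm{U}}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimal Tail Exponents for TCP Acknowledgment}
\author{Claude}
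\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The optimal competitive ratio for TCP acknowledgment is $2$ for deterministic algorithms and $e/(e-1)$ in expectation for randomized ones.
We ask how unlikely an algorithm can make it that its realized ratio reaches a given $r$ between these values.
We show that the smallest achievable probability is $\exp(-(I(r)+o(1))\OPT)$, where $\OPT$ is the offline optimal cost and $I$ is an explicit function with $I(2)\approx0.747$.
We also determine the optimal exponent $I_\varepsilon(r)$ among algorithms that never pay more than $(2+\varepsilon)\OPT$.
This guarantee leaves the exponents unchanged exactly when $\varepsilon$ is at least a constant $\varepsilon^*\approx0.004$.
For smaller $\varepsilon$, it makes ratios close to two exponentially more likely, and $I_\varepsilon(2)$ tends to $\ln2$ as $\varepsilon\to0$.
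A single algorithm attains $I_\varepsilon(r)$ for all $r$ while keeping both the competitive guarantee and the optimal expected regret of Harada, Kawase, and Sumita.
\end{abstract}

\section{Introduction}

A receiver in the TCP acknowledgment problem sees packets arrive over time and must acknowledge all of them.
It pays one per acknowledgment, however many packets the acknowledgment covers, and it pays for the time that each packet spends waiting.
We write $C_{\ALG}$ for the total paid by an online algorithm $\ALG$ and $\OPT$ for the least total achievable in hindsight.

Two optimal competitive ratios are known.
Deterministic algorithms achieve $2$ \citep{dooly}, and randomized algorithms achieve $e/(e-1)\approx1.582$ in expectation \citep{karlin,seiden}.
Neither number says how often a run ends up between the two.
For example, the algorithm of \citet{karlin} draws one threshold $z\in[0,1]$ and has realized ratio $1+z$ on widely spaced packets.
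It therefore exceeds any fixed $r<2$ with constant probability, however long the input is.

\citet{harada} recently combined a guarantee for every realization with a guarantee in expectation.
Their algorithm never pays more than $(2+\varepsilon)\OPT$, and its expected regret against $k$ online experts is $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$.
If the algorithm of \citet{karlin} is among the experts, the expected ratio is at most $e/(e-1)+o(1)$.
Thus, forbidding ratios above $2+\varepsilon$ has no asymptotic effect on the best achievable mean.

We ask whether the same is true of the tail.
How small can $\Pr[C_{\ALG}\ge r\OPT]$ be for $r<2$, and does the answer change when ratios above $2+\varepsilon$ are forbidden?

\subsection{Our results}

We determine the optimal exponential rate of decay, both with and without the competitive guarantee.
Both answers come from one function $\Lambda$.
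For $\lambda>0$, let $V$ be exponentially distributed with rate $\kappa=\lambda/(1-e^{-\lambda})$, and define $\Lambda(\lambda)$ by
\begin{align}
 \E\bigl[e^{\Lambda(\lambda)\min\{V,1\}}\bigr]&=e^\lambda.
 \label{eq:Lambda}
\end{align}
Set $\Lambda(0)=0$.
The function $2\lambda-\Lambda(\lambda)$ increases up to a point $\lambda^*\approx5.97$ and then decreases to $\ln2$ (Lemma~\ref{lem:shape}).
For $\varepsilon>0$, let $\lambda_\varepsilon$ be the unique point of $(0,\lambda^*]$ with
\begin{align}
 (2+\varepsilon)\lambda_\varepsilon-\Lambda(\lambda_\varepsilon)
 &=J_\varepsilon\coloneqq\min_{\lambda\ge\lambda^*}\{(2+\varepsilon)\lambda-\Lambda(\lambda)\}.
 \label{eq:cap}
\end{align}
For $r\le2$, the two exponents are
\begin{align}
 I(r)&=\max_{\lambda\ge0}\{\lambda r-\Lambda(\lambda)\}
 \qquad\text{and}\qquad
 I_\varepsilon(r)=\max_{0\le\lambda\le\lambda_\varepsilon}\{\lambda r-\Lambda(\lambda)\}.
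 \label{eq:exponents}
\end{align}
They are positive exactly when $r>e/(e-1)$.

\begin{informaltheorem}[Upper bounds; see Theorems~\ref{thm:main} and~\ref{thm:moment}]
For every $r\in(e/(e-1),2]$, some randomized online algorithm satisfies $\Pr[C_{\ALG}\ge r\OPT]\le e^{-I(r)\OPT}$ on every input.
For every $0<\varepsilon<1$ and any $k$ experts, a single algorithm always pays at most $(2+\varepsilon)\OPT$, has expected regret $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$, and satisfies
\begin{align*}
 \Pr[C_{\ALG}\ge r\OPT]&\le\exp\bigl(-I_\varepsilon(r)\OPT+O_\varepsilon(\OPT^{3/4})\bigr)
 \qquad\text{for all }r\le2.
\end{align*}
\end{informaltheorem}

The second statement adds a tail bound to the theorem of \citet{harada} while keeping its competitive ratio and its order of regret.
Neither exponent can be improved, even by an algorithm that is tuned to one $r$ and has no regret requirement.

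\begin{informaltheorem}[Lower bounds; see Section~\ref{sec:lower}]
Let $e/(e-1)<r<2$ and $\delta>0$.
Every randomized online algorithm has inputs with arbitrarily large $\OPT$ on which
$\Pr[C_{\ALG}\ge r\OPT]\ge e^{-(I(r)+\delta)\OPT}$.
If the algorithm always pays at most $(2+\varepsilon)\OPT+O(1)$, then the same holds with $I_\varepsilon(r)$ in place of $I(r)$.
\end{informaltheorem}

The values of $I$ at $r=1.7$, $1.8$, $1.9$, and $2$ are about $0.047$, $0.165$, $0.374$, and $0.747$.
There is a constant $\varepsilon^*\approx0.00385$ such that $I_\varepsilon=I$ if and only if $\varepsilon\ge\varepsilon^*$.
For smaller $\varepsilon$, the exponents agree up to a ratio $r_\varepsilon<2$, and $I_\varepsilon$ is strictly smaller beyond it.
As $\varepsilon\to0$, the ratio $r_\varepsilon$ tends to about $1.94$ and $I_\varepsilon(2)$ tends to $\ln2$.
Hence the least probability of a ratio close to two is about $0.474^{\OPT}$ for unrestricted algorithms, but about $0.5^{\OPT}$ for algorithms that stay close to two on every run.
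Excluding the worst outcomes necessarily makes nearly worst outcomes exponentially more frequent.
These decimal values are numerical evaluations of \eqref{eq:Lambda}--\eqref{eq:exponents}, and no proof depends on them.

\subsection{Overview of techniques}

\paragraph{Tilting the distribution of runs.}
We first construct an algorithm with $\E[e^{\lambda C}]\le e^{\Lambda(\lambda)\OPT}$ on every input, and $\Lambda(\lambda)$ is optimal in this bound.
The ratio $\Lambda(\lambda)/\lambda$ moves from $e/(e-1)$ to $2$ as $\lambda$ goes from zero to infinity.
For each packet, the algorithm tracks the probability that it is pending after runs are reweighted by $e^{\lambda C(t)}$.
It chooses its acknowledgment rate so that $\ln\E[e^{\lambda C(t)}]$ grows at rate exactly $\Lambda(\lambda)$ per packet that may still be pending.
We then show that the total time for which packets may be pending is at most $\OPT$.

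\paragraph{The effect of the competitive guarantee.}
If $C\le(2+\varepsilon)\OPT$ always, then $\E[e^{\lambda'C}]\le e^{(2+\varepsilon)(\lambda'-\lambda)\OPT}\E[e^{\lambda C}]$ for $\lambda'>\lambda$.
The algorithm therefore cannot be optimal at $\lambda$ if some chord of $\Lambda$ starting at $\lambda$ has slope above $2+\varepsilon$.
Such chords exist for small $\varepsilon$ because $\Lambda$ is not convex: its slope exceeds two beyond $\lambda^*$, although $\Lambda(\lambda)<2\lambda$.
This is the source of the cutoff $\lambda_\varepsilon$.

\paragraph{From moments to tails.}
To serve all ratios with one algorithm, we adjust $\lambda$ by online gradient ascent.
The current value of $\lambda$ also bounds how far the algorithm has overspent, which gives the competitive guarantee.
The adversary in our lower bounds adjusts $\lambda$ in a similar way, while conditioning on a shrinking set of unlucky runs.

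\subsection{Related work}

\paragraph{Competitive analysis of TCP acknowledgment.}
The two optimal ratios are due to \citet{dooly}, \citet{seiden}, and \citet{karlin}.
\citet{buchbinder} rederive the ratio $e/(e-1)$ by a primal-dual argument.
Our tilted algorithm generalizes their fractional update, which is its limit as $\lambda\to0$, and we bound $\OPT$ from below in their way.
Our hard inputs are the rapidly growing bursts of \citet{seiden}, with a different rule for choosing the gaps.

\paragraph{Tail guarantees for online algorithms.}
For a broad class of problems, \citet{komm} turn an expected competitive ratio into nearly the same ratio with failure probability superpolynomially small in $\OPT$.
\citet{mihail} prove an exponential tail bound for the Ranking algorithm in online matching.
\citet{dinitz} and \citet{christianson} optimize a single ski rental decision under tail constraints and conditional value-at-risk, respectively.
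For TCP acknowledgment, \citet{basiak} bound the strict expected ratio that is compatible with a ratio holding on every realization.
That tradeoff is governed by short inputs, whereas ours concerns large $\OPT$.
We are not aware of an earlier optimal tail exponent for this problem.
Exponential moments are a classical objective in risk-sensitive control \citep{howard}.

\paragraph{Simultaneous competitive and regret guarantees.}
\citet{daniely} combine regret bounds with an expected competitive ratio for metrical task systems.
The closest work to ours is \citet{harada}.
We use their algorithm as a subroutine, and we borrow their budget, their division of time by offline cost, and their rule for switching between two algorithms at a random level.
The gradient method is that of \citet{zinkevich}.
Its use to meet many linear constraints at once follows the approachability arguments of \citet{blackwell} and \citet{abernethy}.

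\section{Model}
\label{sec:model}

We work in the model of \citet{harada}.
An input has $n\ge1$ packets with arrival times $0\le a_1\le\cdots\le a_n$.
An online algorithm learns of each packet on arrival and is never told that the input has ended.
A packet is \emph{pending} from its arrival until the first acknowledgment sent at or after that time.
The cost $C_A(t)$ of an algorithm $A$ is its number of acknowledgments in $[0,t]$ plus the integral over $[0,t]$ of its number of pending packets.
Every packet must eventually be acknowledged, and $C_A$ denotes the final cost.
The offline minimum $\OPT$ is at least one.

The input is fixed before any random choice is made.
The experts $A_1,\ldots,A_k$ are randomized online algorithms that can be simulated on the input, and their randomness is independent of ours.
The regret of $\ALG$ is $\Reg(\ALG)=\E[C_{\ALG}-\min_iC_{A_i}]$.
Constants hidden by $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

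Let $\OPT(t)$ be the least cost through time $t$ over all schedules, including those that leave packets pending.
This function is known online, is continuous and nondecreasing, and eventually equals $\OPT$.
A superscript $t_0$ restricts the input to packets arriving after $t_0$, and a \emph{fresh} execution started at $t_0$ sees only those packets.
Splitting a schedule at $t_0$ gives
\begin{align}
 \OPT(t)&\ge\OPT(t_0)+\OPT^{t_0}(t)\qquad(t\ge t_0).
 \label{eq:superadditive}
\end{align}
The greedy algorithm $\AG$ of \citet{dooly} sends an acknowledgment after each unit of waiting cost, and it satisfies $C_{\AG}(t)\le2\OPT(t)$.
These facts appear in \citet[Sections~3.1 and~3.3]{harada}.

To \emph{follow} a simulated algorithm $A$, we first acknowledge our pending packets, if any, and then copy those acknowledgments of $A$ at which we have a pending packet.
Our pending set stays inside that of $A$, so apart from the first acknowledgment we pay no more than $A$ does.
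We use the following result as a black box.

\begin{theorem}[{\citealp[Theorem~3.1]{harada}}]
\label{thm:hks}
Given $\varepsilon\in(0,1)$ and $k\ge1$ experts, some randomized online algorithm pays at most $(2+\varepsilon)\OPT$ on every input and realization and has regret $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$.
\end{theorem}

\section{Simultaneous competitive, regret, and tail guarantees}
\label{sec:upper}

This section proves the upper bounds.

\begin{theorem}
\label{thm:main}
Let $\varepsilon\in(0,1)$ and let $k\ge1$ experts be given.
Some randomized online algorithm $\ALG$ has the following properties on every input.
\begin{enumerate}
\item[(i)] $C_{\ALG}\le(2+\varepsilon)\OPT$ for every realization.
\item[(ii)] $\Reg(\ALG)\le O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$, with an absolute constant.
\item[(iii)] $\Pr[C_{\ALG}\ge r\OPT]\le\exp(-I_\varepsilon(r)\OPT+O_\varepsilon(\OPT^{3/4}))$ for every $r\le2$.
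\end{enumerate}
\end{theorem}

Section~\ref{sec:exponents} collects the properties of $\Lambda$.
Section~\ref{sec:tilted} gives an algorithm for one exponential moment, which already attains $I(r)$.
Section~\ref{sec:learning} handles all $\lambda\le\lambda_\varepsilon$ at once while bounding the realized cost.
Section~\ref{sec:full} combines the result with the algorithm of Theorem~\ref{thm:hks}.
We do not optimize the lower-order term in (iii).

\subsection{The exponents}
\label{sec:exponents}

Define
\begin{align*}
 f(\lambda)&=2\lambda-\Lambda(\lambda)
 \qquad\text{and}\qquad
 \psi_\lambda(x)=(\Lambda(\lambda)-\lambda)x+\frac{\Lambda(\lambda)-\lambda x}{e^\lambda-1}.
\end{align*}

\begin{lemma}
\label{lem:shape}
The function $\Lambda$ is smooth on $[0,\infty)$, with $\Lambda'(0)=e/(e-1)$.
\begin{enumerate}
\item[(a)] For $\lambda>0$, we have $\Lambda(\lambda)>\lambda$, $0<f(\lambda)<1$, and $\int_0^1dx/\psi_\lambda(x)=1$.
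\item[(b)] There is $\lambda^*>0$ such that $f$ is strictly increasing and strictly concave on $[0,\lambda^*]$, and strictly decreasing on $[\lambda^*,\infty)$ with limit $\ln2$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:shape} contains the proof.

For $r\le2$, the function $\lambda r-\Lambda(\lambda)=f(\lambda)-(2-r)\lambda$ decreases on $[\lambda^*,\infty)$.
Hence the maximum defining $I(r)$ is attained in $[0,\lambda^*]$.
The function $f(\lambda)+\varepsilon\lambda$ increases strictly from zero on $[0,\lambda^*]$, is positive afterwards, and tends to infinity, so \eqref{eq:cap} is well defined.
Both exponents are maxima over compact intervals and are therefore continuous in $r$.

Let $r_\varepsilon=\Lambda'(\lambda_\varepsilon)\le\Lambda'(\lambda^*)=2$.
Since $\Lambda$ is strictly convex on $[0,\lambda^*]$,
\begin{align}
 I_\varepsilon(r)&=I(r)\quad(r\le r_\varepsilon),
 &I_\varepsilon(r)&=\lambda_\varepsilon r-\Lambda(\lambda_\varepsilon)\quad(r_\varepsilon\le r\le2),
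 \label{eq:two-ranges}
\end{align}
and $I_\varepsilon(r)<I(r)$ for $r_\varepsilon<r\le2$.
By \eqref{eq:cap}, we have $r_\varepsilon=2$ exactly when
\begin{align*}
 \varepsilon&\ge\varepsilon^*\coloneqq\sup_{\lambda>\lambda^*}\frac{f(\lambda^*)-f(\lambda)}{\lambda-\lambda^*},
\end{align*}
and Lemma~\ref{lem:shape} shows that $\varepsilon^*$ is positive and finite.
Finally, $I_\varepsilon(2)=J_\varepsilon-\varepsilon\lambda_\varepsilon\to\ln2$ as $\varepsilon\to0$, whereas $I(2)=f(\lambda^*)>\ln2$.

\subsection{Controlling one exponential moment}
\label{sec:tilted}

Fix $\lambda>0$, and abbreviate $\Lambda=\Lambda(\lambda)$ and $\psi=\psi_\lambda$.
Each packet $j$ receives a weight $g_j=1$ on arrival.
It is \emph{active} until its weight reaches zero, at which time it \emph{expires}.
Let $P(t)$ be the set of active packets.
The weights of the packets $j\in P$ evolve by
\begin{align}
 g_j'&=\sum_{i\in P}\bigl(\lambda\min\{g_i,g_j\}-\Lambda g_j\bigr)-\alpha,
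 \qquad\text{where}\qquad
 \alpha=\sum_{i\in P}\frac{\Lambda-\lambda g_i}{e^\lambda-1}.
 \label{eq:weights}
\end{align}
This system is Lipschitz between arrivals and expirations.
Its solution depends only on past arrivals, and not on any random choice.
Algorithm~\ref{alg:tilted} turns the weights into an acknowledgment rate.

\begin{algorithm2e}[htbp]
\caption{The tilted algorithm $\AT(\lambda)$}
\label{alg:tilted}
\KwIn{Parameter $\lambda>0$}
Maintain the weights by \eqref{eq:weights}, and let $o=\min P(t)$ be the oldest active packet\;
Let the current rate be $\alpha/g_o$ if $o$ exists and is pending, and zero otherwise\;
\While{true}{
 Draw an independent exponential variable $\zeta\in(0,\infty)$ with mean one\;
 Wait until the integral of the rate, starting now, reaches $\zeta$, and acknowledge\;
}
\end{algorithm2e}

\begin{theorem}
\label{thm:moment}
For every input and time $t$, the cost $C(t)$ of $\AT(\lambda)$ satisfies
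\begin{align*}
 \E\bigl[e^{\lambda C(t)}\bigr]&\le e^{\Lambda(\lambda)\OPT(t)},
\end{align*}
and $C(t)\le(5+4\lambda)\OPT(t)+1$ for every realization.
In particular, if $e/(e-1)<r\le2$ and $\lambda$ attains $I(r)$, then $\Pr[C_{\AT(\lambda)}\ge r\OPT]\le e^{-I(r)\OPT}$.
\end{theorem}

\begin{proof}
Write $g_j'=\sum_{i\in P}T_{ij}$, where
$T_{ij}=\lambda\min\{g_i,g_j\}-\Lambda g_j-(\Lambda-\lambda g_i)/(e^\lambda-1)$.
Since $\lambda<\Lambda<2\lambda$, weights in $[0,1]$ satisfy
\begin{align}
 -2(1+\lambda)\le T_{ij}<0,
 \qquad\text{and}\qquad
 T_{ij}\le-\psi(g_j)\ \text{ if }g_i\le g_j.
 \label{eq:terms}
\end{align}
As $\psi$ is positive on $[0,1]$, the weights decrease at a rate bounded away from zero.
Each packet $j$ thus expires at a finite time $\tau_j$.
All active weights solve the same scalar Lipschitz equation, so equal weights stay equal and distinct weights never meet.
Consequently, for $i<j$, we have $g_i\le g_j$ and $\tau_i\le\tau_j$, and $\tau_i=\tau_j$ only if $a_i=a_j$.

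If packet $j$ stayed pending until $\tau_j$, the rate just before $\tau_j$ would be $\alpha/g_j$.
This is at least a positive constant times $1/(\tau_j-t)$, which is not integrable.
Hence every packet is acknowledged before it expires.
The rest of the proof compares both the cost and $\OPT(t)$ with
\begin{align*}
 Y(t)&=\int_0^t|P(u)|\,du.
\end{align*}

\paragraph{The exponential moment.}
Let $Z(t)=\E[e^{\lambda C(t)}]$ and $H_j(t)=\E[e^{\lambda C(t)}\ind\{j\text{ is pending at }t\}]$.
We claim that
\begin{align}
 Z&=e^{\Lambda Y}\qquad\text{and}\qquad H_j=g_je^{\Lambda Y}\quad(j\in P).
 \label{eq:tilted}
\end{align}
Consider an interval between consecutive arrivals or expirations.
Packets $i,j\in P$ are both pending exactly when packet $\min\{i,j\}$ is.
An acknowledgment occurs only when all of $P$ is pending, and it multiplies $e^{\lambda C}$ by $e^\lambda$.
Therefore,
\begin{align*}
 Z'&=\lambda\sum_{i\in P}H_i+(e^\lambda-1)\frac{\alpha}{g_o}H_o,
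 &H_j'&=\lambda\sum_{i\in P}H_{\min\{i,j\}}-\frac{\alpha}{g_o}H_o.
\end{align*}
The functions in \eqref{eq:tilted} satisfy the first equation by the definition of $\alpha$, and the second by the equation for $g_j$.
The system is linear, with continuous coefficients before the end of the interval.
So if \eqref{eq:tilted} holds at the start of the interval, it holds throughout.
It extends to the endpoint because an acknowledgment at a fixed time has probability zero.
A new packet is pending almost surely on arrival and has weight one.
This proves \eqref{eq:tilted} by induction over the intervals.

\paragraph{Comparison with the offline optimum.}
Fix a time $b\ge a_1$, and let $j$ be the last packet with $a_j\le b$.
While $j$ is active, \eqref{eq:terms} shows that $-g_j'/\psi(g_j)$ is at least the number of active packets $i\le j$.
Once $j$ has expired, there are no such packets.
Integrating from $b$ and using Lemma~\ref{lem:shape}(a), we get
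\begin{align}
 \sum_{i:\,a_i\le b}\max\{\tau_i-b,0\}&\le\int_0^1\frac{dx}{\psi(x)}=1.
 \label{eq:dual}
\end{align}
Now take any schedule through time $t$.
The active time of a packet before the schedule serves it is at most its waiting cost in that schedule.
By \eqref{eq:dual}, the packets served by one acknowledgment have at most one unit of active time left in total.
Hence $Y(t)\le\OPT(t)$, and \eqref{eq:tilted} gives the moment bound.
The tail bound follows from Markov's inequality.

\paragraph{The realized cost.}
Pending packets are active, so the waiting cost is at most $Y(t)$.
Let $b_1<\cdots<b_N\le t$ be the acknowledgment times.
For each $l\le N/2$, choose a packet served at $b_{2l-1}$.
It has expired by $b_{2l}$, because the oldest active packet at that time is pending.
The chosen packets thus have disjoint active periods.
By \eqref{eq:terms}, each period contributes at least $1/(2(1+\lambda))$ to $Y(t)$.
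It follows that $N\le4(1+\lambda)Y(t)+1$.
\end{proof}

\subsection{Learning the parameter}
\label{sec:learning}

Fix $\varepsilon\in(0,1)$, and set
\begin{align*}
 \gamma&=2+\varepsilon,&R&=J_\varepsilon/\varepsilon,&K&=10+4R,&m_0&=\lceil9K/\varepsilon\rceil.
\end{align*}
Note that $R>\lambda^*\ge\lambda_\varepsilon$.
Define $\bar\Lambda(\lambda)=\Lambda(\lambda)$ for $\lambda\le\lambda_\varepsilon$ and $\bar\Lambda(\lambda)=\gamma\lambda-J_\varepsilon$ for $\lambda\ge\lambda_\varepsilon$.
By Lemma~\ref{lem:shape}, this function is convex and its right derivative $\bar\Lambda'$ lies in $[1,\gamma]$.
Moreover, $\gamma\lambda-\Lambda(\lambda)\ge J_\varepsilon$ for all $\lambda\ge\lambda_\varepsilon$, by monotonicity up to $\lambda^*$ and by \eqref{eq:cap} afterwards.
Thus,
\begin{align}
 \bar\Lambda(\lambda)&\ge\Lambda(\lambda)\quad(\lambda\ge0),
 &\bar\Lambda(\lambda)&\ge2\lambda\quad(\lambda\ge R).
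 \label{eq:majorant}
\end{align}

Algorithm~\ref{alg:universal} divides the input into blocks and raises its parameter after an expensive block.
The term $9K/m$ in the update makes it save a little, and these savings will pay for the additive errors in Section~\ref{sec:full}.

\begin{algorithm2e}[htbp]
\caption{Learning the parameter ($\AU(m)$)}
\label{alg:universal}
\KwIn{Parameter $0<\varepsilon<1$ and an integer $m\ge m_0$}
Set $B\gets m^2$ and $\theta_1\gets0$\;
\For{$j=1,2,\ldots$}{
 Start a fresh execution of $\AT(\theta_j)$ if $0<\theta_j<R$, and of $\AG$ otherwise\;
 Run it until $\OPT^{t_0}(t)=B$, where $t_0$ is its starting time, and let $X_j$ be its cost\;
 Close the block with an acknowledgment if a packet is pending\;
 Set $u_j\gets X_j/B+9K/m-\bar\Lambda'(\theta_j)$ and $\theta_{j+1}\gets\max\{0,\theta_j+u_j/m\}$\;
}
\end{algorithm2e}

The first block includes any packets present at the start.
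The block endpoints depend only on the input, and the last block never ends.

\begin{lemma}
\label{lem:universal}
Fix an input and a time $t$ with $\OPT(t)\le m^4$.
The cost $C(t)$ of $\AU(m)$ satisfies
\begin{align}
 C(t)&\le(\gamma-9K/m)\OPT(t)+(R+2)m^3
 &&\text{for every realization},\label{eq:universal-sure}\\
 \E\bigl[e^{\lambda C(t)}\bigr]&\le\exp\bigl(\Lambda(\lambda)\OPT(t)+11K^2m^3\bigr)
 &&\text{for every }\lambda\in[0,\lambda_\varepsilon].\label{eq:universal-moment}
\end{align}
\end{lemma}

\begin{proof}
Let $h$ be the number of blocks completed by time $t$.
By \eqref{eq:superadditive}, $hB\le\OPT(t)$, so $h\le m^2$.
Theorem~\ref{thm:moment} and the bound for $\AG$ show that the execution in any block, complete or not, costs at most $KB$.
Hence $|u_j|\le K$ and
\begin{align}
 C(t)&\le\sum_{j=1}^hX_j+h+KB\le\sum_{j=1}^hX_j+m^3.
 \label{eq:block-sum}
\end{align}

If $\theta_j\ge R$, then $X_j\le2B$ and $\bar\Lambda'(\theta_j)=\gamma$, so $u_j\le9K/m-\varepsilon\le0$.
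Otherwise, $\theta_{j+1}\le R+K/m$.
Thus $\theta_j\le R+1$ for all $j$.
Summing the updates gives
\begin{align*}
 R+1&\ge\theta_{h+1}\ge\frac1m\sum_{j=1}^h\left(\frac{X_j}{B}+\frac{9K}m-\gamma\right).
\end{align*}
Together with \eqref{eq:block-sum}, this proves \eqref{eq:universal-sure}.

Let $S_j=\theta_jX_j-\bar\Lambda(\theta_j)B$.
Conditional on the earlier blocks, $\E[e^{S_j}]\le1$.
For $0<\theta_j<R$, this follows from Theorem~\ref{thm:moment} and \eqref{eq:majorant}.
For $\theta_j\ge R$, it follows from $X_j\le2B$ and \eqref{eq:majorant}, and for $\theta_j=0$ we have $S_j=0$.
Hence $\E[\exp(\sum_{j\le h}S_j)]\le1$.

Fix $\lambda\in[0,\lambda_\varepsilon]$.
The update satisfies
$(\theta_{j+1}-\lambda)^2\le(\theta_j-\lambda)^2+2(\theta_j-\lambda)u_j/m+K^2/m^2$,
and so
\begin{align*}
 \sum_{j=1}^h(\lambda-\theta_j)u_j&\le\frac{m\lambda^2}2+\frac{hK^2}{2m}\le K^2m.
\end{align*}
Convexity gives $\Lambda(\lambda)=\bar\Lambda(\lambda)\ge\bar\Lambda(\theta_j)+(\lambda-\theta_j)\bar\Lambda'(\theta_j)$.
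Therefore, for every realization,
\begin{align*}
 \sum_{j=1}^h\bigl(\lambda X_j-\Lambda(\lambda)B-S_j\bigr)
 &\le B\sum_{j=1}^h(\lambda-\theta_j)\left(u_j-\frac{9K}m\right)
 \le K^2m^3+9K^2m^3.
\end{align*}
By \eqref{eq:block-sum}, $\lambda C(t)\le\Lambda(\lambda)\OPT(t)+\sum_{j\le h}S_j+11K^2m^3$, which implies \eqref{eq:universal-moment}.
\end{proof}

\subsection{The full algorithm}
\label{sec:full}

Let $\AL$ be the algorithm of Theorem~\ref{thm:hks} with parameter $\varepsilon/2$, simulated from time zero.
After an initial phase, Algorithm~\ref{alg:full} works in epochs.
An epoch starting at $t_0$ simulates a fresh execution of $\AU=\AU(m)$ and monitors
\begin{align*}
 D(t)&=C_{\AL}(t)-C_{\AL}(t_0)-C^{t_0}_{\AU}(t).
\end{align*}
The switching rule is that of \citet[Section~3.4]{harada}, with a smaller range for the random level and a cap on the number of returns to $\AL$.
These changes keep the cost within $O(m^3)$ of that of $\AU$ on every realization, which preserves the exponential moments.
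Each epoch uses independent randomness for $\AU$ and for the level $\xi$.

\begin{algorithm2e}[htbp]
\caption{Maintaining all three guarantees}
\label{alg:full}
\KwIn{Experts $A_1,\ldots,A_k$ and parameter $0<\varepsilon<1$}
Follow $\AL$ until $\OPT(t)=m_0^4$, and then acknowledge if a packet is pending\;
\For{$m=m_0,2m_0,4m_0,\ldots$}{
 Set $t_0\gets t$, start a fresh simulation of $\AU(m)$, and draw $\xi$ uniformly from $\{0,\ldots,m^3-1\}$\;
 \While{$\OPT^{t_0}(t)<m^4$, monitored continuously,}{
  Follow $\AL$ until $D(t)\ge\xi+1$\;
  \leIf{this epoch has had $m^3$ returns to $\AL$}{follow $\AU$ for the rest of the epoch}{follow $\AU$ until $D(t)\le\xi$}
 }
 Close the epoch with an acknowledgment if a packet is pending\;
}
\end{algorithm2e}

\begin{lemma}
\label{lem:epoch}
Fix the input, an epoch with parameter $m$ starting at $t_0$, and a time $t$ in this epoch.
Let $X=C_{\ALG}(t)-C_{\ALG}(t_0)$ and $L=C_{\AL}(t)-C_{\AL}(t_0)$.
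For every realization,
\begin{align}
 X&\le C^{t_0}_{\AU}(t)+7m^3\le(\gamma-9K/m)\OPT^{t_0}(t)+Km^3.
 \label{eq:epoch}
\end{align}
Moreover, $\E[X-L]\le41m^2$.
\end{lemma}

\begin{proof}
Let $\nu\le m^3$ be the number of returns to $\AL$ by time $t$.
There are $\nu+1$ stretches on which $\ALG$ follows $\AL$, and at most $\nu+1$ on which it follows $\AU$.
Switching and closing the epoch require at most $2\nu+2$ acknowledgments.
The jumps of $D$ have size at most one.
Hence $D$ has a net increase of at most $\xi+2$ on the first stretch of $\AL$, and of at most three on each later one.
This gives
\begin{align*}
 X-C^{t_0}_{\AU}(t)&\le(\xi+2)+3\nu+(2\nu+2)\le7m^3,
\end{align*}
and \eqref{eq:epoch} follows from \eqref{eq:universal-sure}.
In particular, both $X$ and $C^{t_0}_{\AU}(t)$ are at most $4m^4$.

Now fix the two simulations, and let $\nu_\xi$ be the number of returns that level $\xi$ would produce by time $t$ without the cap.
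Each return completes a downward crossing of $[\xi,\xi+1]$ by $D$.
The total downward variation of $D$ is at most $C^{t_0}_{\AU}(t)$, so $\sum_\xi\nu_\xi\le4m^4$.
Thus $\E[\nu_\xi]\le4m$ and $\Pr[\nu_\xi>m^3]\le4/m^2$.
If $\nu_\xi\le m^3$, the cap has no effect, and $D$ has a net decrease of at most three on each stretch of $\AU$.
In that case, $X-L\le3(\nu_\xi+1)+2\nu_\xi+2$.
Otherwise, we use $X-L\le4m^4$.
Altogether, $\E[X-L]\le20m+5+16m^2\le41m^2$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}}
The epochs depend only on the input.
If the initial phase never ends, then $\ALG$ coincides with $\AL$ and $\OPT<m_0^4$, so all three claims hold.
Assume that it ends.
An epoch with parameter $m$ starts only if $\OPT\ge(m/2)^4$.
Summing over the epochs that start, we obtain
\begin{align}
 \sum m^2&=O(\sqrt{\OPT})\qquad\text{and}\qquad\sum m^3=O(\OPT^{3/4}),
 \label{eq:epoch-sums}
\end{align}
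with absolute constants.

\paragraph{Competitive guarantee.}
Consider the budget $\Phi(t)=\gamma\OPT(t)-C_{\ALG}(t)$.
We show that the epoch with parameter $m$ starts with budget at least $Km^3$.
The input truncated at time $t$ has optimal cost at most $\OPT(t)+1$, so $C_{\AL}(t)\le(2+\varepsilon/2)(\OPT(t)+1)$.
The initial phase therefore ends with $\Phi\ge\varepsilon m_0^4/2-4\ge Km_0^3$.
If an epoch starts at $t_0$ with $\Phi(t_0)\ge Km^3$, then \eqref{eq:superadditive} and \eqref{eq:epoch} give
\begin{align*}
 \Phi(t)&\ge\Phi(t_0)+\frac{9K}m\OPT^{t_0}(t)-Km^3\ge\frac{9K}m\OPT^{t_0}(t)\ge0
\end{align*}
throughout the epoch.
If the epoch ends, the budget is at least $9Km^3\ge K(2m)^3$.
This completes the induction and proves (i).

\paragraph{Regret bound.}
Lemma~\ref{lem:epoch} and \eqref{eq:epoch-sums} give $\E[C_{\ALG}-C_{\AL}]\le1+41\sum m^2=O(\sqrt{\OPT})$.
Adding the regret of $\AL$ proves (ii).

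\paragraph{Tail bound.}
The initial phase costs at most $\gamma m_0^4$.
By \eqref{eq:epoch} and \eqref{eq:epoch-sums}, $C_{\ALG}$ exceeds the total cost of the simulations of $\AU$ by at most $O_\varepsilon(\OPT^{3/4})$ on every realization.
These simulations are independent.
Multiplying their bounds \eqref{eq:universal-moment} and using \eqref{eq:superadditive}, we get
\begin{align*}
 \E\bigl[e^{\lambda C_{\ALG}}\bigr]&\le\exp\bigl(\Lambda(\lambda)\OPT+O_\varepsilon(\OPT^{3/4})\bigr)
 \qquad(0\le\lambda\le\lambda_\varepsilon).
\end{align*}
Markov's inequality, with $\lambda$ attaining $I_\varepsilon(r)$, proves (iii).
\end{proofof}

\section{Lower bounds}
\label{sec:lower}

We show in turn that $\Lambda$, $I$, and $I_\varepsilon$ are optimal.
Fix a randomized online algorithm $\ALG$.
All events below are events of its random choices.
Our inputs depend on the distribution of these choices, but not on their outcome.

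A sequence $v_1,\ldots,v_h\in(0,1]\cup\{2\}$ defines an input with $h$ \emph{rounds}.
Let $M_i=2^{i^2}$, $t_1=0$, and $t_{i+1}=t_i+v_i/M_i$.
Round $i$ is the interval $[t_i,t_{i+1})$, and it begins with a burst of $M_i$ packets.
Its \emph{size} is $\min\{v_i,1\}$.
The total size $w$ satisfies
\begin{align}
 w\le\OPT\le w+2.
 \label{eq:size}
\end{align}
For the first inequality, any schedule either acknowledges during round $i$ or pays waiting cost at least $v_i$ there.
For the second, acknowledge at $t_h$ and at every $t_i$ with $v_i=2$.
This costs at most $w+1+\sum_i(M_1+\cdots+M_{i-1})/M_i\le w+2$.

Let $b\ge t_i$ be the time at which $\ALG$ acknowledges burst $i$ if no further packets arrive, and set $z_i=\min\{M_i(b-t_i),1\}$.
This random variable depends on $v_1,\ldots,v_{i-1}$, but not on $v_i$ or later rounds.
The \emph{charge} of round $i$ is $\ell(z_i,v_i)\in[0,2]$, where
\begin{align*}
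 \ell(z,v)&=\begin{cases}1+z&\text{if }z<v,\\v&\text{if }z\ge v.\end{cases}
\end{align*}
The algorithm pays at least this charge during round $i$.
Indeed, if $b<t_{i+1}$, it pays at least $1+z_i$.
Otherwise, it pays at least $v_i$, and either $z_i\ge v_i$ or $v_i=2$.
An \emph{extension} of a sequence is a finite list of further rounds, and its size and charge are summed over those rounds.

\subsection{Exponential moments}

\begin{lemma}
\label{lem:moment-lower}
For all $\bar\lambda,\delta>0$, there is $\eta\in(0,1)$ with the following property.
For every $\lambda\in[0,\bar\lambda]$, every $B\ge1$, and every event $\cE$ of positive probability, every sequence has an extension whose size $w$ and charge $X$ satisfy
\begin{align*}
 B\le w<B+1,\qquad X\le\frac{2w}\eta,\qquad\text{and}\qquad
 \E\bigl[e^{\lambda X}\mid\cE\bigr]\ge e^{(\Lambda(\lambda)-\delta)w}.
\end{align*}
\end{lemma}

\begin{proof}
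Choose $\eta$ with $(1+\bar\lambda)(e^{2\bar\lambda\eta}-1)\le\delta$.
We first show that, for every random variable $z\in[0,1]$, some $v\in[\eta,1]\cup\{2\}$ satisfies
\begin{align}
 \E\bigl[e^{\lambda\ell(z,v)}\bigr]&\ge e^{(\Lambda(\lambda)-\delta)\min\{v,1\}}.
 \label{eq:one-round}
\end{align}
This is clear for $\lambda=0$.
For $\lambda>0$, take $V$ and $\kappa$ from \eqref{eq:Lambda}.
Since $\kappa/(\kappa-\lambda)=e^\lambda$, every fixed $z$ gives
\begin{align*}
 \E_V\bigl[e^{\lambda\ell(z,V)}\bigr]&=\int_0^z\kappa e^{(\lambda-\kappa)v}\,dv+e^\lambda e^{(\lambda-\kappa)z}=e^\lambda.
\end{align*}
Let $V'=\max\{V,\eta\}$ if $V\le1$, and $V'=2$ otherwise.
Then $\ell(z,V')\ge\ell(z,V)$, so the left side of \eqref{eq:one-round} averages to at least $e^\lambda$ over $v=V'$.
We also have $\Pr[V<\eta]\le\kappa\eta\le(1+\bar\lambda)\eta$ and $\Lambda(\lambda)\le2\bar\lambda$.
By \eqref{eq:Lambda}, the right side averages to at most
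\begin{align*}
 e^{-\delta\eta}\bigl(e^\lambda+(1+\bar\lambda)\eta(e^{2\bar\lambda\eta}-1)\bigr)
 &\le e^{-\delta\eta}(e^\lambda+\delta\eta)\le e^\lambda.
\end{align*}
Some value of $V'$ therefore satisfies \eqref{eq:one-round}.

Now add rounds one at a time, and let $X$ be the charge added so far.
Choose the next $v_i$ by applying \eqref{eq:one-round} to $z_i$ under the probability measure with density proportional to $\ind_{\cE}e^{\lambda X}$.
This multiplies $\E[e^{\lambda X}\mid\cE]$ by at least $e^{(\Lambda(\lambda)-\delta)\min\{v_i,1\}}$.
Stop when the size reaches $B$.
At most $w/\eta$ rounds are added, and each has charge at most two.
\end{proof}

By \eqref{eq:size}, no algorithm can replace $\Lambda(\lambda)$ in Theorem~\ref{thm:moment} by a smaller number.

\subsection{Dependence on the ratio}

\begin{theorem}
\label{thm:lower}
Let $e/(e-1)<r<2$ and $\delta>0$.
For every randomized online algorithm and every sufficiently large $T$, some input with $T\le\OPT\le T+O(1)$ satisfies
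\begin{align*}
 \Pr[C_{\ALG}\ge r\OPT]&\ge e^{-(I(r)+\delta)\OPT}.
\end{align*}
The required $T$ and the hidden constant depend only on $r$ and $\delta$.
\end{theorem}

A large exponential moment does not tell us which cost level is responsible for it.
The next lemma steers that level by changing $\lambda$ along the input.

\begin{lemma}
\label{lem:steering}
Let $r\in(0,2)$, $\underline\lambda\ge0$, and $\delta\in(0,1)$, and put $S=\max_{\lambda\ge\underline\lambda}\{\lambda r-\Lambda(\lambda)\}$.
There is a constant $H=H(r,\underline\lambda,\delta)$ with the following property.
For every $T\ge0$ and every event $\cE$ of positive probability, every sequence has an extension of size $w\in[T,T+H]$ whose charge $X$ satisfies
\begin{align*}
 -\ln\Pr[X\ge x\mid\cE]&\le(S+3\delta)w+\underline\lambda(x-rw)
\end{align*}
for some number $x\ge rw-H$.
\end{lemma}

\begin{proof}
Set $\bar\lambda=\underline\lambda+3/(2-r)+1$, and take $\eta$ from Lemma~\ref{lem:moment-lower}.
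Choose $B\ge1$ so large that $N=\lceil2(B+1)/\eta\rceil$ satisfies $\bar\lambda+\ln(N+1)\le\delta B$, and put $\beta=\delta/N^2$.

We build the extension in segments, starting from $\cE_0=\cE$ and $d_0=0$.
Segment $j$ uses the parameter $\theta_j=\underline\lambda+\beta d_{j-1}^+$, where $d^+=\max\{d,0\}$.
Suppose that $\theta_j\le\bar\lambda$.
Lemma~\ref{lem:moment-lower} gives a segment of size $w_j\in[B,B+1)$ and charge $X_j\in[0,N]$ with
\begin{align*}
 e^{(\Lambda(\theta_j)-\delta)w_j}
 &\le\E\bigl[e^{\theta_jX_j}\mid\cE_{j-1}\bigr]
 \le\sum_{y=0}^Ne^{\theta_j(y+1)}\Pr[X_j\ge y\mid\cE_{j-1}].
\end{align*}
Let $y=x_j$ give the largest term, and let $p_j=\Pr[X_j\ge x_j\mid\cE_{j-1}]>0$.
By the choice of $B$,
\begin{align}
 0&\le-\ln p_j\le\theta_jx_j-\Lambda(\theta_j)w_j+2\delta w_j.
 \label{eq:segment}
\end{align}
Set $\cE_j=\cE_{j-1}\cap\{X_j\ge x_j\}$ and $d_j=d_{j-1}+rw_j-x_j$.
Note that $|d_j-d_{j-1}|\le N$.

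We check that $\theta_{j+1}\le\bar\lambda$.
If $\theta_j<3/(2-r)$, this follows from $\beta N\le1$.
Otherwise, \eqref{eq:segment} and $\Lambda(\theta_j)>2\theta_j-1$ give $x_j\ge(2-3/\theta_j)w_j\ge rw_j$, so $\theta_{j+1}\le\theta_j$.
The construction can thus continue, and $d_j\le\bar\lambda/\beta$ for all $j$.

Stop at the first $h\ge0$ with $w=\sum_{j\le h}w_j\ge T$.
Put $x=\sum_{j\le h}x_j=rw-d_h$ and $H=B+1+\bar\lambda/\beta$.
Since $X\ge x$ on $\cE_h$, summing \eqref{eq:segment} gives
\begin{align*}
 -\ln\Pr[X\ge x\mid\cE]
 &\le(S+2\delta)w-\sum_{j=1}^h\theta_j(d_j-d_{j-1})\\
 &=(S+2\delta)w+\underline\lambda(x-rw)-\beta\sum_{j=1}^hd_{j-1}^+(d_j-d_{j-1}).
\end{align*}
Finally, $(d_j^+)^2\le(d_{j-1}^+)^2+2d_{j-1}^+(d_j-d_{j-1})+N^2$.
Summing this inequality shows that the last term above, including its sign, is at most $\beta hN^2/2\le\delta w$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:lower}}
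Choose $r'\in(r,2)$ and $\delta'\in(0,1)$ with $I(r')+3\delta'<I(r)+\delta$.
Apply Lemma~\ref{lem:steering} to the empty sequence and the sure event, with parameters $(r',0,\delta')$.
For large $T$, \eqref{eq:size} gives $x\ge r'w-H\ge r\OPT$.
Since $C_{\ALG}\ge X$ and $w\le\OPT$, the claim follows.
\end{proofof}

This proof gives $I$ a second meaning.
Suppose the adversary sees all random choices but must pick its input from a list fixed in advance, with $\OPT\ge T$ for every entry.
By Theorem~\ref{thm:moment} and a union bound, a list of $e^{(I(r)-\delta)T}$ inputs forces ratio $r$ on a suitable $\AT(\lambda)$ with probability at most $e^{-\delta T}$.
Conversely, we can apply Lemma~\ref{lem:steering} repeatedly, each time to the event that no input chosen so far forces ratio $r$.
For any algorithm, this yields a list of $O(e^{(I(r)+\delta)T})$ inputs that succeeds with probability $0.99$.
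Thus, $I(r)/\ln2$ is the number of bits per unit of $\OPT$ that the adversary must learn about the random choices to force ratio $r$.

\subsection{Dependence on \texorpdfstring{$\varepsilon$}{epsilon}}

Against an algorithm with the competitive guarantee, the adversary uses two phases.
The first applies a large parameter, against which the guarantee limits the algorithm's response.
The second lowers the ratio to the target while lengthening the input.

\begin{theorem}
\label{thm:lower-eps}
Let $\varepsilon>0$, and suppose that $C_{\ALG}\le(2+\varepsilon)\OPT+O(1)$ on every input and realization.
For all $e/(e-1)<r<2$ and $\delta>0$, there are inputs with arbitrarily large $\OPT$ on which
\begin{align*}
 \Pr[C_{\ALG}\ge r\OPT]&\ge e^{-(I_\varepsilon(r)+\delta)\OPT}.
\end{align*}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower} and \eqref{eq:two-ranges}, we may assume $r>r_\varepsilon$.
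Choose $r'\in(r,2)$ and $\delta'\in(0,1)$ with $I_\varepsilon(r')+3\delta'<I_\varepsilon(r)+\delta$.
Write $\gamma=2+\varepsilon$, and let $\hat\lambda\ge\lambda^*$ attain the minimum in \eqref{eq:cap}.
Terms written $O(1)$ below are bounded in absolute value as $T\to\infty$.

First, apply Lemma~\ref{lem:steering} to the empty sequence and the sure event, with parameters $(r',\hat\lambda,\delta')$ and target size $T$.
Since $\lambda r'-\Lambda(\lambda)$ decreases beyond $\lambda^*$, we have $S=\hat\lambda r'-\Lambda(\hat\lambda)$.
We obtain a sequence of size $w_1\ge T$ and charge $X_1$, and a number $x_1\ge r'w_1-O(1)$, such that
\begin{align*}
 -\ln\Pr[X_1\ge x_1]&\le\hat\lambda x_1-\Lambda(\hat\lambda)w_1+3\delta'w_1
 =(J_\varepsilon+3\delta')w_1-\hat\lambda(\gamma w_1-x_1).
\end{align*}
This event has positive probability.
The competitive guarantee on the input that ends here, together with \eqref{eq:size}, therefore gives $\gamma w_1-x_1\ge-O(1)$.
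So we may replace $\hat\lambda$ by $\lambda_\varepsilon\le\hat\lambda$ in the last term at an additive cost of $O(1)$.
By \eqref{eq:cap},
\begin{align}
 -\ln\Pr[X_1\ge x_1]&\le\lambda_\varepsilon x_1-\Lambda(\lambda_\varepsilon)w_1+3\delta'w_1+O(1).
 \label{eq:phase-one}
\end{align}

Next, apply Lemma~\ref{lem:steering} to this sequence and the event $\{X_1\ge x_1\}$, with parameters $(r_\varepsilon,0,\delta')$ and target size $(x_1-r'w_1)^+/(r'-r_\varepsilon)$.
Now $S=I(r_\varepsilon)=\lambda_\varepsilon r_\varepsilon-\Lambda(\lambda_\varepsilon)$.
We obtain an extension of size $w_2$ and charge $X_2$, and a number $x_2\ge r_\varepsilon w_2-O(1)$, such that
\begin{align}
 -\ln\Pr[X_2\ge x_2\mid X_1\ge x_1]&\le\bigl(\lambda_\varepsilon r_\varepsilon-\Lambda(\lambda_\varepsilon)+3\delta'\bigr)w_2.
 \label{eq:phase-two}
\end{align}

Let $w=w_1+w_2$.
The target size was chosen so that $x_1+r_\varepsilon w_2=r'w+O(1)$.
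When both events occur, $C_{\ALG}\ge r'w-O(1)\ge r\OPT$ for large $T$.
Adding \eqref{eq:phase-one} and \eqref{eq:phase-two} gives
\begin{align*}
 -\ln\Pr[C_{\ALG}\ge r\OPT]
 &\le\bigl(\lambda_\varepsilon r'-\Lambda(\lambda_\varepsilon)+3\delta'\bigr)w+O(1)
 =\bigl(I_\varepsilon(r')+3\delta'\bigr)w+O(1).
\end{align*}
For large $T$, this is at most $(I_\varepsilon(r)+\delta)\OPT$.
\end{proof}

Some positive $\varepsilon$ is needed in Theorem~\ref{thm:main} for any decay at all.
An algorithm that always pays at most $2\OPT$ pays exactly $2\OPT$ on sufficiently widely spaced packets \citep[proof of Theorem~4.1]{harada}.
The optimal exponent near ratio two is thus zero at $\varepsilon=0$, tends to $\ln2$ as $\varepsilon\downarrow0$, and equals $I(2)$ from $\varepsilon^*$ on.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:shape}}
\label{app:shape}

\paragraph{Two auxiliary functions.}
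Let $\mu(x)=x/(e^x-1)$, with $\mu(0)=1$.
This function is positive and strictly decreasing on the real line, and $\mu(-x)=e^x\mu(x)=x+\mu(x)$.
In particular, $\kappa=\mu(-\lambda)$.
We have $\ln\mu(x)=-x/2-G(x)$, where
\begin{align*}
 G(x)&=\ln\frac{\sinh(x/2)}{x/2}=\sum_{j\ge1}\ln\left(1+\frac{x^2}{(2\pi j)^2}\right).
\end{align*}
The function $G$ is smooth and even, and
\begin{align}
 0<G''\le\frac1{12}\qquad\text{and}\qquad|G'''|\le0.017.
 \label{eq:G}
\end{align}
Indeed, $G''(x)=1/x^2-1/(4\sinh^2(x/2))>0$, and the series gives $G''\le G''(0)=\sum_j2/(2\pi j)^2=1/12$.
For the last bound, write $x=a\cot\varphi$.
The third derivative of $\ln(1+x^2/a^2)$ is
\begin{align*}
 4\operatorname{Re}\bigl[(x+\mathrm{i}a)^{-3}\bigr]
 &=\frac{4\sin^3\varphi\cos3\varphi}{a^3}
 =\frac{3\sin4\varphi-3\sin2\varphi-\sin6\varphi}{2a^3}.
\end{align*}
Hence $|G'''|\le\frac72\sum_j(2\pi j)^{-3}<0.017$.

\paragraph{A parametrization of $\Lambda$.}
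For $\lambda\ge0$, consider the equation
\begin{align}
 (1-e^{-s})\,\mu(\lambda-s)&=\mu(\lambda)
 \label{eq:s}
\end{align}
in $s>0$.
The logarithm of the ratio of its left side to its right side is $F(\lambda,s)=\ln s+G(s)+G(\lambda)-G(\lambda-s)$.
Since $G'$ is odd and increasing,
\begin{align*}
 M&\coloneqq\partial_sF=\frac1s+G'(s)+G'(\lambda-s)\ge\frac1s,
 &N&\coloneqq\partial_\lambda F=G'(\lambda)-G'(\lambda-s)\in\left(0,\frac s{12}\right].
\end{align*}
We have $F(\lambda,1)\ge F(0,1)=0$.
We also have $F(\lambda,\ln2)<0$, because $e^x\mu(x)$ is strictly increasing.
So \eqref{eq:s} has a unique solution $s=s(\lambda)\in(\ln2,1]$, with $s(0)=1$.
By the implicit function theorem, it is smooth, and $y\coloneqq-s'=N/M\in(0,s^2/12]$.

Let $\lambda>0$, and put $c=1/(1-e^{-s})\in(1,2)$ and $d=\lambda-s$.
Then $e^d=e^\lambda(c-1)/c$, and \eqref{eq:s} gives
\begin{align*}
 \mu(d)&=c\mu(\lambda),&\mu(-d)&=e^d\mu(d)=(c-1)\kappa,&d&=\mu(-d)-\mu(d)=c\lambda-\kappa.
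\end{align*}
Therefore,
\begin{align*}
 \E\bigl[e^{c\lambda\min\{V,1\}}\bigr]&=\frac{\kappa}{\mu(d)}+e^d=\frac{e^\lambda}c+\frac{e^\lambda(c-1)}c=e^\lambda.
\end{align*}
Comparing with \eqref{eq:Lambda}, we obtain
\begin{align}
 \Lambda(\lambda)&=c\lambda\qquad\text{and}\qquad f(\lambda)=(2-c)\lambda=s-\mu(\lambda).
 \label{eq:f}
\end{align}
This proves smoothness, $\Lambda'(0)=e/(e-1)$, $\Lambda(\lambda)>\lambda$, and $0<f<1$.
The affine function $\psi_\lambda$ has $\psi_\lambda(0)=c\mu(\lambda)=\mu(d)$ and $\psi_\lambda(1)=(c-1)\kappa=\mu(-d)$.
These values have difference $d$ and ratio $e^d$, and both equal one if $d=0$.
Thus $\int_0^1dx/\psi_\lambda(x)=1$, which completes (a).

\paragraph{The shape of $f$.}
Since $2-c=f/\lambda\to0$ as $\lambda\to\infty$, both $s=\ln(c/(c-1))$ and $f$ tend to $\ln2$.
The function $\ln(c/(c-1))$ is convex in $c$, so $s\ge\ln2+(2-c)/2$.
Hence $f\ge\ln2+f/(2\lambda)-\mu(\lambda)>\ln2$ for large $\lambda$.
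As $f(0)=0$ and $f'(0)>0$, it follows that $f'$ has a first zero $\lambda^*>0$.
We prove below that
\begin{align}
 f'(\lambda)\ge0\quad\Longrightarrow\quad f''(\lambda)<0.
 \label{eq:implication}
\end{align}
This gives strict concavity on $[0,\lambda^*]$.
It also shows that $f'$ becomes negative after $\lambda^*$ and cannot return to zero, which proves (b).

First, let $0\le\lambda\le4$.
Differentiate $N$ and $M$ along $s=s(\lambda)$, and use \eqref{eq:G}, $s\le1$, and $y\le s^2/12$:
\begin{align*}
 -N'&=(1+y)G''(\lambda-s)-G''(\lambda)\le0.017+\frac1{144},\\
 M'&=\frac y{s^2}-yG''(s)+(1+y)G''(\lambda-s)\le\frac1{12}+\frac{13}{144}=\frac{25}{144}.
\end{align*}
Since $M\ge1$, we get $s''=(-N'+yM')/M\le0.017+37/1728<0.039$.
On the other hand,
\begin{align*}
 \mu''(\lambda)&=\frac{(\lambda/2)\cosh(\lambda/2)-\sinh(\lambda/2)}{2\sinh^3(\lambda/2)}.
\end{align*}
The derivative of this expression has the sign of $3\sinh\lambda-\lambda\cosh\lambda-2\lambda$, whose power series has no positive coefficient.
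Thus $\mu''(\lambda)\ge\mu''(4)>0.04$, and $f''=s''-\mu''<0$.

Next, let $\lambda\ge4$ and $f'(\lambda)\ge0$.
Put $p=c(c-1)$, so that $c'=py$.
Since $2-c<1/\lambda\le1/4$, we have $p\ge21/16$.
The two expressions for $f$ in \eqref{eq:f} give $f'=2-c-\lambda py=-y-\mu'$.
Hence $y\le1/21$ and $y\le-\mu'$.
Differentiating again gives
\begin{align*}
 f''&=\lambda p\left(s''-(2c-1)y^2-\frac{2y}\lambda\right).
\end{align*}
Substituting $s''=f''+\mu''$ and rearranging, we obtain
\begin{align*}
 \left(1-\frac1{\lambda p}\right)f''
 &=(2c-1)y^2+\frac{2y}\lambda-\mu''
 \le\left(\frac17+\frac12\right)y-\mu''
 \le\frac9{14}(-\mu')-\mu''.
\end{align*}
Finally, $-\mu'=\sum_{j\ge1}(j\lambda-1)e^{-j\lambda}$ and $\mu''=\sum_{j\ge1}j(j\lambda-2)e^{-j\lambda}$.
For $\lambda\ge4$, comparing terms gives $\mu''\ge\frac23(-\mu')>\frac9{14}(-\mu')$.
Since $\lambda p>1$, we conclude that $f''<0$, which proves \eqref{eq:implication}.
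\qed

\end{document}
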